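\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Zeroth-order Bilevel Optimization without the Inner Dimension:\\ Near-optimal Rates under a Trace Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Finite-difference methods for black-box bilevel optimization track the solution of the inner problem, and their cost grows at least linearly with the inner dimension $p$. Locating that solution even once can take $\Omega(p)$ evaluations. We show that the bilevel problem can be much cheaper than its own inner problem.

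We consider smooth stochastic problems with a strongly convex inner objective and bounded inner solutions, in which a sample can be evaluated at several points. The inner objective is a known ridge term plus a black-box loss. We assume that the sample Hessians of this loss and of the outer objective, taken in the inner variable, have trace norm $\cO(r)$. With $d$ outer variables, we reach expected squared hypergradient norm $\eps$ using
\[
\widetilde{\cO}\big((d+\min\{p,\;r\eps^{-1/2}\})\,\eps^{-3/2}\big)
\]
function evaluations in $\cO(\eps^{-1})$ parallel rounds. When $d$ is at least polylogarithmic in $r/\eps$, we prove that this number of evaluations is optimal up to logarithms. If in addition $p\ge r\eps^{-3/2}$, then $\Omega(r\eps^{-2})$ evaluations are necessary even without noise. If the trace bounds also cover the outer variable and the Lipschitz constant of the inner Hessian, then $\widetilde{\cO}(r\eps^{-2})$ evaluations suffice for all $d$ and $p$. For $r$ at least polylogarithmic in $1/\eps$, this is the optimal dimension-free rate up to logarithms.
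\end{abstract}

\noindent{\bf Keywords:} Bilevel Optimization, Zeroth-order Optimization, Effective Dimension, Oracle Complexity.

\medskip
\noindent{\bf AMS Mathematics Subject Classification:} 90C56, 90C26, 90C15, 90C60.

\section{Introduction}

In a bilevel problem one minimizes a value function $\Psi(x)=F(z^*(x),x)$ over $x\in\R^d$, where $z^*(x)\in\R^p$ minimizes an inner objective. Standard methods approximate $z^*(x)$ and an adjoint vector, and combine them into an estimate of the hypergradient $\nabla\Psi$ \cite{GW,SOBA}. When only noisy function values are available, derivatives are replaced by finite differences \cite{AG,AKG}. Rando and Vaiter \cite{ZOBA} showed how to do this in a single parallel loop, using delayed information. To reach $\E\|\nabla\Psi\|^2\le\eps$, they report $\cO(p(d+p)^2\eps^{-2})$ evaluations for their method ZOBA and $\cO((d+p)\eps^{-2})$ for its Hessian-free variant.

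The inner variable is usually the parameter vector of a model, so the factor $p$ is a serious obstacle. In single-level problems, the dimension can be replaced by the trace norm of the Hessian \cite{MeZO,Yue,Trace,Peng}. Two facts suggest that nothing similar holds for the inner variable. Strong convexity forces the inner Hessian to have trace of order $p$. Moreover, even if all this curvature comes from a known ridge term, finding $z^*(x)$ to constant Euclidean accuracy takes $\Omega(p)$ evaluations (Remark~\ref{rem:inner}). An analysis that drives $\|z_k-z^*(x_k)\|$ to zero therefore cannot remove $p$.

In this work we remove it. Suppose that, apart from the ridge, the sample Hessians in the inner variable have trace norm $\cO(r)$ at every point. Their eigenvectors may vary with the point and with the sample. Under the usual regularity assumptions, with bounded inner solutions and a fixed condition number, we prove the following.
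\begin{itemize}
\item The inner dimension can be replaced by $m=\min\{p,r\eps^{-1/2}\}$: our method uses $\widetilde{\cO}((d+m)\eps^{-3/2})$ evaluations (Theorem~\ref{thm:upper}). For linear and kernel models with a fixed number of outputs, $m$ can be taken constant.
\item This is optimal up to logarithms once $d$ is polylogarithmically large. If also $p\ge m/\eps$, the term $m\eps^{-3/2}$ is necessary even for exact evaluations (Theorem~\ref{thm:lower}).
\item If the trace bounds extend to the outer variable, $d$ disappears as well (Theorem~\ref{thm:free}). When they also cover the Lipschitz constant of the inner Hessian, the rate is $\widetilde{\cO}(r\eps^{-2})$. It is near-optimal among dimension-free rates for polylogarithmically large $r$.
\end{itemize}

Our iterates need not be close to $z^*(x)$ at all. A finite-difference estimate built from few directions is an accurate vector plus isotropic Gaussian noise of very large norm. If the ridge is applied exactly, this noise stays isotropic along the iteration, and functions of small trace hardly react to it. The difficulty is that the outer iterates depend on the noise, and could drift to points where it does matter. We control this dependence by using delayed information at logarithmically many time scales.

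Section~\ref{sec:setting} describes the problem, the algorithms and related work. Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:setting}

We consider
\[
\min_{x\in\R^d}\Psi(x):=F(z^*(x),x),\qquad z^*(x)=\operatorname*{arg\,min}_{z\in\R^p}G(z,x),
\]
where $F=\E_\zeta f(\cdot,\cdot,\zeta)$ and $G=\E_\xi g(\cdot,\cdot,\xi)$. An algorithm may draw independent samples and evaluate $f$ or $g$ at any point, with any sample drawn so far. It observes only these values. A \emph{round} is a batch of evaluations chosen before any of them is answered. We write
\[
g(z,x,\xi)=\tfrac{\lambda}{2}\|z\|^2+\ell(z,x,\xi),\qquad \bar\ell=\E_\xi\ell,
\]
where $\lambda>0$ is known, so a value of $g$ gives a value of $\ell$.

For $\omega=(\xi,\zeta)$ and $v\in\R^p$, put $\bar v=(v,0)\in\R^{p+d}$ and
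\[
A_\omega(z,x)=\nabla_z\ell(z,x,\xi),\qquad
B_\omega(z,v,x)=\nabla f(z,x,\zeta)+\nabla^2\ell(z,x,\xi)\,\bar v .
\]
Let $A$ and $B=(B_z,B_x)$ be their means. The adjoint vector is $v^*=-[\nabla^2_{zz}G]^{-1}\nabla_zF$, evaluated at $(z^*(x),x)$. Then
\begin{equation}\label{eq:fixed}
\lambda z^*+A(z^*,x)=0,\qquad \lambda v^*+B_z(z^*,v^*,x)=0,\qquad \nabla\Psi(x)=B_x(z^*,v^*,x).
\end{equation}
Below, $L,\mu,\Delta$ are the constants of Assumption~\ref{asm:reg}. The algorithms have an accuracy parameter $\delta=2^{-J}$ with $J\ge1$, a confidence parameter $\iota\ge1$, and two constants $C_1,C_2\ge1$.

\paragraph{Finite-difference surrogates.}
Let $w=(z,x)$. We approximate $\ip{A_\omega}{u}$ by a forward difference with step $h$, and $\ip{B_\omega}{u}$ by
\[
\frac{f(w+hu)-f(w)}{h}+\frac{\ell(w+hu+h\bar v)-\ell(w+hu)-\ell(w+h\bar v)+\ell(w)}{h^2}.
\]
All terms use the sample $\omega$. Let $X_\omega$ be $A_\omega$ or $B_\omega$ at one point, or the difference of its values at two points. For $\sigma>0$ and $N\ge\iota$, the estimate $\Est(X;\sigma,N)$ is computed as follows.
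\begin{enumerate}
\item Draw fresh samples $\omega_1,\dots,\omega_N$ and standard Gaussian directions $u_1,\dots,u_N$. Let $U=1+\max_j\|u_j\|+\max\|v\|$, where the last maximum runs over the vectors $v$, if any, that occur in $X$.
\item Compute finite differences $c_j\approx\ip{X_{\omega_j}}{u_j}$ with $h=\sigma\sqrt{\iota/N}/(3LU^4)$.
\item Clip each $c_j$ to $[-R,R]$, where $R=\sigma\sqrt{N/\iota}$. Project the vector $(c_j)$ onto the Euclidean ball of radius $2\sigma\sqrt N$. Return $\frac1N\sum_jc_ju_j$.
\end{enumerate}
This takes one round of at most $12N$ evaluations.

\paragraph{Auxiliary sequence construction.}
Set $\rho=1/(2L)$, $\kappa=\lceil4L/\mu\rceil$ and $n=\kappa J$. For $0\le i\le n$, let
\[
\sigma_i=2^{-\lceil i/\kappa\rceil},\qquad \pi_i=\sigma_i/\delta,\qquad
N_i=\lceil (C_1n\pi_i)^2\iota\rceil,\qquad \Est_i(X)=\Est(X;C_1\sigma_i,N_i).
\]
We store $n+1$ \emph{stages} $(y_i,z_i,v_i,P_i,Q_i)$. Stage $0$ at an outer point $y_0$ is given by
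\[
z_0=v_0=0,\qquad P_0=\Est_0(A_\omega(0,y_0)),\qquad Q_0=\Est_0(B_\omega(0,0,y_0)).
\]
Stage $i\ge1$ at an outer point $y_i$ is obtained from stage $i-1$ by one simultaneous step:
\begin{equation}\label{eq:stage}
\begin{aligned}
z_i&=(1-\rho\lambda)z_{i-1}-\rho P_{i-1}, &
P_i&=P_{i-1}+\Est_i\big(A_\omega(z_i,y_i)-A_\omega(z_{i-1},y_{i-1})\big),\\
v_i&=(1-\rho\lambda)v_{i-1}-\rho Q_{i-1,z}, &
Q_i&=Q_{i-1}+\Est_i\big(B_\omega(z_i,v_i,y_i)-B_\omega(z_{i-1},v_{i-1},y_{i-1})\big).
\end{aligned}
\end{equation}
The ridge is applied exactly and never passes through a finite difference.

\paragraph{Hypergradient approximation.}
The surrogate is $Q_{n,x}$, the $x$-block of $Q_n$. Stage $i$ is recomputed only once every $\pi_i$ iterations, so expensive stages are used with long delays.

\begin{algorithm}[H]
\caption{Finite differences with nested delays}\label{alg:one}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\delta$, $\iota$. Set $K=\lceil\Delta/\delta^2\rceil+1$.
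\FOR{$k=0,\dots,K-1$}
\STATE In increasing order of $i$, recompute at $y_i=x_k$ every stage $i$ such that $\pi_i$ divides $k$.
\STATE Set $D_k=Q_{n,x}$. If $\|D_k\|\le C_2\delta$, return $x_k$.
\STATE Let $x_{k+1}$ be a point of $x_0+\frac{\delta}{2\sqrt d}\mathbb Z^d$ nearest to $x_k-\delta D_k/\|D_k\|$.
\ENDFOR
\STATE Return $x_K$.
\end{algorithmic}
\end{algorithm}

\noindent On average an iteration recomputes $\cO(\kappa)$ stages, whatever the accuracy.

\paragraph{Dimension-free variant.}
When $d$ is also large, we recompute all stages at each iteration and leave the noise in the outer step. Let $L_\Psi\ge1$ be a Lipschitz constant of $\nabla\Psi$ depending only on $L$ and $\mu$.

\begin{algorithm}[H]
\caption{Dimension-free variant}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\delta$, $\iota$. Set $K=\lceil\Delta/\delta^2\rceil+1$.
\FOR{$k=0,\dots,K-1$}
\STATE Recompute all stages at $y_0=\dots=y_n=x_k$, and set $x_{k+1}=x_k-Q_{n,x}/L_\Psi$.
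\ENDFOR
\STATE Return one of $x_0,\dots,x_{K-1}$, uniformly at random.
\end{algorithmic}
\end{algorithm}

\subsection{Related Works}

\textbf{Finite-difference methods.} The closest works are \cite{AG,AKG,ZOBA}; Appendix~\ref{app:cost} lists their bounds. The simultaneous update of $z$ and $v$ comes from \cite{SOBA,ZOBA}. Variance reduction gives the rate $\eps^{-3/2}$ with gradients \cite{YXJ}, and coordinate differences simulate a gradient with $\cO(d+p)$ values. We therefore claim no novelty for the case $m=p$ of our upper bound. The methods of \cite{BiZOL,QKL} query the inner response directly, which our oracle does not allow.

\medskip\noindent
\textbf{Effective dimension.} Single-level bounds under trace conditions appear in \cite{MeZO,Yue,Trace,Peng}. With exact values, $\cO(r\eps^{-1})$ evaluations suffice under a pointwise trace-norm bound \cite{Trace}, and this is optimal in high dimension \cite{Peng}. That isotropic noise can be harmless in high dimension is also familiar in private optimization \cite{DP}. Our schedule of delays is a form of nested variance reduction \cite{SNVRG}. We use it to make each estimate depend on a short description of the past, a device from adaptive data analysis \cite{Dwork}.

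\medskip\noindent
\textbf{Lower bounds.} Chains of hidden directions were developed for stationarity in \cite{Carmon,Arjevani}. The zeroth-order bounds of \cite{Zhang,XY} attach an estimation problem to each link and reveal the next link only when it is solved. We follow this plan. Hard instances of small dimension appear in \cite{OPW,ZLS}. Hiding progress in a thin range of a scalar inner variable is an idea of \cite{KKL}. What is new here is that the links are hidden in the inner solution, behind terms of small trace.

\section{Main Results}\label{sec:main}

We call a random point $\hat x$ an \emph{$\eps$-solution} if $\E\|\nabla\Psi(\hat x)\|^2\le\eps$. Throughout, $0<\eps\le1/2$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values.

\begin{assumption}[Regularity]\label{asm:reg}
There are constants $0<\mu\le\lambda\le L$ and $L,\Delta\ge1$ such that the following hold.
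\begin{enumerate}
\item[(a)] Every sample function $f$ or $\ell$ is $C^2$ in $(z,x)$. The norms of $\nabla f$, $\nabla^2f$ and $\nabla^2\ell$ are at most $L$, and $\nabla^2\ell$ is $L$-Lipschitz. Every $g(\cdot,x,\xi)$ is $\mu$-strongly convex.
\item[(b)] Sample gradients and Hessians are unbiased, and $\E\|\nabla g-\nabla G\|^2\le L^2$ everywhere.
\item[(c)] We have $\|z^*(x)\|\le L$ for all $x$, and $\Psi(x_0)-\inf\Psi\le\Delta$.
\end{enumerate}
\end{assumption}

These are the assumptions of \cite{ZOBA} with two additions: $f$ is $C^2$, and $z^*$ is bounded, as in \cite{AG,AKG}. The latter is automatic when the loss is Lipschitz in $z$.

\begin{assumption}[Inner trace]\label{asm:inner}
There are $1\le r\le s\le\infty$ such that, for all samples and all $z,z',x$,
\[
\|\nabla^2_{zz}f\|_*\le Lr,\qquad \|\nabla^2_{zz}\ell\|_*\le Lr,\qquad
\|\nabla^2_{zz}\ell(z,x,\xi)-\nabla^2_{zz}\ell(z',x,\xi)\|_*\le Ls\|z-z'\|.
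\]
\end{assumption}

The third bound always holds with $s=p$, so it is a restriction only if one wishes to use a smaller $s$. If each sample depends on $z$ through $r$ linear features, as in linear and kernel models, the assumption holds with $s=r$. The features may be unknown and may change with the sample. We define
\[
m=\min\{s,\;r\eps^{-1/2}\}.
\]
The constants in our upper bounds depend only on $L,\mu,\Delta$.

\begin{theorem}[Removing the inner dimension]\label{thm:upper}
Under Assumptions~\ref{asm:reg} and~\ref{asm:inner}, Algorithm~\ref{alg:one}, with the parameters given in the proof, returns an $\eps$-solution. It uses $\cO(\eps^{-1})$ rounds and
\[
\cO\big((d+m)\,\eps^{-3/2}\log^4(1/\eps)\big)
\]
function evaluations.
\end{theorem}

\begin{assumption}[Outer trace]\label{asm:outer}
The three bounds of Assumption~\ref{asm:inner} also hold for the blocks $\nabla^2_{xz}$ of the sample functions, and for the blocks $\nabla^2_{xx}$ of the means $F$ and $\bar\ell$.
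\end{assumption}

\begin{theorem}[Removing both dimensions]\label{thm:free}
Under Assumptions~\ref{asm:reg}, \ref{asm:inner} and~\ref{asm:outer}, Algorithm~\ref{alg:two}, with the parameters given in the proof, returns an $\eps$-solution. It uses $\cO(\eps^{-1}\log(1/\eps))$ rounds and $\cO(m\,\eps^{-2}\log^3(1/\eps))$ function evaluations.
\end{theorem}

The next theorem applies to every randomized adaptive algorithm with a fixed budget of evaluations that returns an $\eps$-solution on all instances of the stated class. Queries, outputs and the reuse of samples are unrestricted.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $L_0,c,C>0$ such that the following holds for $\lambda=1$, $\mu=1/2$ and $L=\Delta=L_0$. Let $\eps\le c$ and $d\ge C\log^2(m/\eps)$, and consider the class defined by Assumptions~\ref{asm:reg} and~\ref{asm:inner}.
\begin{enumerate}
\item[(I)] If $p\ge m$, the budget is at least $c(d+m)\eps^{-3/2}$.
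\item[(II)] If $p\ge m/\eps$, the budget is at least $c\,m\,\eps^{-3/2}$, even on the subclass where $f$ and $g$ are deterministic.
\item[(III)] Suppose $r\ge C\log^2(1/\eps)$, and impose Assumption~\ref{asm:outer} as well. Then (II) remains true. Moreover, if $d\ge r\eps^{-1/2}$, the budget for stochastic instances is at least $c\,r\,\eps^{-2}$ for every $p\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}[The inner problem is not dimension-free]\label{rem:inner}
The following standard example has $\nabla^2\ell=0$. Take $\lambda=1$ and $\ell=-\ip az$, with $a$ uniform on the unit sphere, so that $z^*=a$. After $t$ linearly independent evaluations, the unobserved component of $a$ is uniform on a sphere in a space of dimension $p-t$. By induction, its expected squared norm is $1-t/p$. Hence any estimate based on $N$ evaluations has $\E\|\hat z-z^*\|^2\ge1-N/p$.
\end{remark}

\paragraph{Discussion.}
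Taking $s=p$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}(I) gives the rate displayed in the abstract. The cost grows with $p$ until $p\approx r\eps^{-1/2}$ and then stops growing. For very large $p$, it is smaller than the cost of a single rough inner solve.

The threshold is $r\eps^{-1/2}$, and not $r$, because the hypergradient contains a Hessian of $\ell$. Its response to noise involves a third derivative. At resolution $\delta$, that derivative is a difference of two Hessians divided by $\delta$, and its trace can be of order $r/\delta$.

Part (II) shows that noise is not the source of the difficulty. Take $s=\infty$, $d\le m$ and $p\ge m/\eps$ in the range of Theorem~\ref{thm:lower}. Then exact and stochastic evaluations both have complexity $\widetilde\Theta(r\eps^{-2})$. By part (III), for polylogarithmically large $r$ this persists when the whole Hessians have small trace. The corresponding single-level problem with exact values costs only $\cO(r\eps^{-1})$ \cite{Trace,Peng}.

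Finally, let $s=\cO(r)$ with $r$ in the range of part (III). Then Theorem~\ref{thm:free} is optimal up to logarithms among bounds that depend on neither dimension. In this sense, the exponent $2$ in \cite{AKG,ZOBA} is the right dimension-free exponent, although samples are smooth.

\section{Conclusion}\label{sec:conclusion}

Under a trace bound, black-box bilevel problems can be solved without locating the inner solution. We determined the cost of doing so up to logarithms when the outer dimension is at least polylogarithmic. Our methods need the ridge parameter and bounds on the problem constants. Their finite-difference steps are small and do depend on the dimensions, and we have not tracked the condition number. One gap remains in the exponents. Under Assumption~\ref{asm:outer} with $s=\infty$ and unbounded $d$, our bounds only place the complexity between $r\eps^{-2}$ and $r\eps^{-5/2}$, up to logarithms.

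\appendix

\section{Cost Comparison}\label{app:cost}

The table lists the bounds reported in earlier work and ours. All rows except those of \cite{ZOBA} assume bounded inner solutions.

\begin{center}
\begin{tabular}{lll}
\toprule
Method & Trace assumptions & Function evaluations\\
\midrule
Aghasi and Ghadimi \cite{AG} & none & $\widetilde{\cO}((d+p)^4\eps^{-3})$\\
ZOBA \cite{ZOBA} & none & $\cO(p(d+p)^2\eps^{-2})$\\
HF-ZOBA \cite{ZOBA} & none & $\cO((d+p)\eps^{-2})$\\
Penalty method of \cite{AKG} & none & $\cO((d+p)\eps^{-2})$\\
Algorithm~\ref{alg:one} & \ref{asm:inner} & $\widetilde{\cO}((d+m)\eps^{-3/2})$\\
Algorithm~\ref{alg:two} & \ref{asm:inner} and \ref{asm:outer} & $\widetilde{\cO}(m\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Results}

\subsection{Auxiliary results for the algorithms}

\paragraph{Notation.}
In this subsection $C$ denotes a constant that depends only on $L,\mu,\Delta$ and may change from line to line. We write $\mathsf g$ for a standard Gaussian vector and $\|X_\omega\|_{L^2}=(\E_\omega\|X_\omega\|^2)^{1/2}$ for the norm over a fresh sample. Put $m_\delta=\min\{s,r/\delta\}\ge r$. Assumptions~\ref{asm:reg} and~\ref{asm:inner} are in force, and we suppose that
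\begin{equation}\label{eq:iota}
\iota\ge m_\delta+d,\qquad\text{or}\qquad \text{Assumption~\ref{asm:outer} holds and }\iota\ge m_\delta .
\end{equation}

We use the following known facts.
\begin{itemize}
\item We have $\|v^*\|\le L/\mu$ and $\|\nabla\Psi\|\le C$. The maps $z^*$, $v^*$ and $\nabla\Psi$ are $C$-Lipschitz \cite{GW,SOBA}.
\item For a Lipschitz function $\phi$, $\operatorname{Var}\phi(\mathsf g)\le\E\|\nabla\phi(\mathsf g)\|^2$ and $\PP(\phi(\mathsf g)>\E\phi(\mathsf g)+\operatorname{Lip}(\phi)\sqrt{2\iota})\le e^{-\iota}$ \cite{BLM}.
\item Let $Z_j$ be i.i.d.\ centered vectors with $\E\|Z_j\|^k\le\frac12k!\,S^2b^{k-2}$ for all $k\ge2$. Then $\|\frac1N\sum_{j\le N}Z_j\|\le S\sqrt{2\iota/N}+2b\iota/N$ with probability at least $1-2e^{-\iota}$ \cite[Theorem 3.3]{Pinelis}.
\end{itemize}

A random vector is \emph{$\tau$-isotropic} if it has the law of $t\mathsf g$, where $t\in[0,\tau]$ is random and independent of $\mathsf g$.

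\begin{lemma}[Structure of the surrogate]\label{lem:est}
Using auxiliary randomness, one can write $\Est(X;\sigma,N)=Y+M$, where $M$ is $(2\sigma/\sqrt N)$-isotropic and $\E\|Y\|^4\le C\sigma^4$. If $\|X_\omega\|_{L^2}\le\sigma$, then with probability at least $1-3e^{-\iota}$,
\[
\|Y-\E X_\omega\|\le C\sigma\sqrt{\iota/N}.
\]
\end{lemma}

\begin{proof}
By Taylor's formula, each finite difference is within $3LhU^3$ of $\ip{X_{\omega_j}}{u_j}$. Clipping and projection are nonexpansive. Replacing the finite differences by the exact inner products thus changes the output by at most $3LhU^4=\sigma\sqrt{\iota/N}\le\sigma$. We include this change in $Y$ and work with exact inner products from now on.

Write $X_{\omega_j}=\|X_{\omega_j}\|e_j$ with $\|e_j\|=1$, and let $\alpha_j=\ip{e_j}{u_j}$. Take independent standard normals $\alpha_j'$ and set $u_j'=u_j-(\alpha_j-\alpha_j')e_j$. The $u'_j$ are independent standard Gaussian vectors, and they are independent of the family $(\omega_j,\alpha_j)_j$. The final coefficients $c_j$ are functions of that family. The output is
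\[
\frac1N\sum_jc_j(\alpha_j-\alpha_j')e_j+M,\qquad M=\frac1N\sum_jc_ju_j'.
\]
Since $\sum_jc_j^2\le4\sigma^2N$, the vector $M$ is isotropic as claimed. The fourth-moment bound follows from Cauchy--Schwarz.

Now assume $\|X_\omega\|_{L^2}\le\sigma$, and let $\tilde c_j$ be the clipped coefficients before projection. The variables $\tilde c_j^2/R^2$ are independent, lie in $[0,1]$, and have total mean at most $\iota$. The projection is active only if their sum exceeds $4\iota$. By Chernoff's bound, this has probability at most $e^{(e-1)\iota-4\iota}\le e^{-\iota}$.

The vectors $Z_j=\tilde c_j(\alpha_j-\alpha'_j)e_j$ are i.i.d. Without clipping, their mean would be $\E X_\omega$. Clipping changes a number $c$ by at most $c^2/R$. Hence
\[
\|\E Z_j-\E X_\omega\|\le\sigma^2\E|\alpha_j|^3/R\le2\sigma\sqrt{\iota/N},
\]
and, for $k\ge2$,
\[
\E\|Z_j\|^k\le R^{k-2}\sigma^2\,\E[\alpha_j^2|\alpha_j-\alpha_j'|^k]\le C^kk!\,\sigma^2R^{k-2}.
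\]
Apply the vector Bernstein inequality to $Z_j-\E Z_j$, with $S=C\sigma$ and $b=CR$.
\end{proof}

Call a map $\Gamma$ from a Euclidean space to a Hilbert space \emph{insensitive} if it is $C$-Lipschitz and
\[
\E\|\Gamma(a+t\mathsf g)-\Gamma(a)\|^2\le C\iota t^2\qquad\text{for all $a$ and $t$}.
\]

\begin{lemma}[Gaussian perturbations]\label{lem:gauss}
Let $\phi(a,b)$ be $C^2$. Suppose that $\|\nabla^2\phi\|\le C$, $|\operatorname{tr}\nabla^2_{aa}\phi|\le C\iota$ and $\|\nabla\nabla_a\phi\|_F^2\le C\iota$ everywhere. Then
\[
|\E\phi(a+t\mathsf g,b)-\phi(a,b)|\le C\iota t^2,
\]
and the full gradient $a\mapsto\nabla\phi(a,b)$ is insensitive for every $b$.
\end{lemma}

\begin{proof}
Let $\psi(a,b)=\E\phi(a+t\mathsf g,b)-\phi(a,b)$. By the heat equation,
\[
\psi(a,b)=\frac12\int_0^{t^2}\E\operatorname{tr}\nabla^2_{aa}\phi(a+\sqrt u\,\mathsf g,b)\,du,
\]
which gives the first claim. The gradient of $\psi$ is $C$-Lipschitz, so one gradient step shows that $\|\nabla\psi\|^2\le2C(\psi-\inf\psi)\le C\iota t^2$. This bounds the squared norm of the mean of $\nabla\phi(a+t\mathsf g,b)-\nabla\phi(a,b)$. By the Poincar\'e inequality, applied to each coordinate, its variance is at most $t^2\sup\|\nabla\nabla_a\phi\|_F^2$.
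\end{proof}

A \emph{noise sum} is a sum of at most $n+1$ terms, adapted to a filtration, each of which is $C\delta/(n\sqrt\iota)$-isotropic conditionally on the past.

\begin{lemma}[Effect of a noise sum]\label{lem:sum}
Let $\Gamma$ be a deterministic insensitive map, $a$ a deterministic point and $M$ a noise sum. Then $\E\|\Gamma(a+M)-\Gamma(a)\|^2\le C\delta^2$. Moreover, $\|\Gamma(a+M)-\Gamma(a)\|\le C\delta$ with probability at least $1-(n+1)e^{-\iota}$.
\end{lemma}

\begin{proof}
Add the terms one at a time. Given the past, each increment of $\Gamma$ has second moment at most $C\delta^2/n^2$. By Gaussian concentration, its norm exceeds $C\delta/n$ with conditional probability at most $e^{-\iota}$. Use the triangle inequality and a union bound.
\end{proof}

To apply these lemmas to $B_\omega$, fix $v$ with $\|v\|\le L/\mu$ and define
\[
\cL^v_\omega(z,x)=f(z,x,\zeta)+\frac{\ell(z+\delta v,x,\xi)-\ell(z-\delta v,x,\xi)}{2\delta}.
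\]
Since $\nabla^2\ell$ is Lipschitz,
\begin{equation}\label{eq:L}
|\cL^v_\omega-f-\ip v{\nabla_z\ell}|\le C\delta^2,\qquad
\|\nabla\cL^v_\omega(z,x)-B_\omega(z,v,x)\|\le C\delta,\qquad
\|\nabla^2\cL^v_\omega\|\le C .
\end{equation}
Every Hessian block of $\cL^v_\omega$, or of its mean, that is covered by a trace assumption has trace norm at most
\[
Lr+\min\{Ls\|v\|,\;Lr/\delta\}\le Cm_\delta .
\]
Recall that $\|H\|_F^2\le\|H\|\|H\|_*$ and that an $xz$-block has rank at most $d$. In both cases of \eqref{eq:iota}, Lemma~\ref{lem:gauss} therefore applies in the variable $z$ to every sample function $\ell$ and $\cL^v_\omega$. Under Assumption~\ref{asm:outer} it also applies in the variable $x$ to their means.

\begin{proposition}[Accuracy along fixed outer points]\label{prop:chain}
Let $C_1$ be a large enough constant. Fix deterministic points $y_0,\dots,y_n$ with $\|y_i-y_{i-1}\|\le4\sigma_i$, and compute the stages at these points. Then
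\[
Q_{n,x}=\nabla\Psi(y_n)+e+M,
\]
where $M$ is a noise sum, $\E\|e\|^4\le C$, and $\PP(\|e\|>C\delta)\le Cn^2e^{-\iota}$.
\end{proposition}

\begin{proof}
Until $C_1$ is chosen, no constant depends on it. Write $z_i^*=z^*(y_i)$ and $v_i^*=v^*(y_i)$.

\emph{Step 1: separating the noise.} Lemma~\ref{lem:est}, applied conditionally, writes the two estimates of stage $i$ as $Y_i+M_i$ (for $P_i$) and $Y_i'+M_i'$ (for $Q_i$). Our choice of $N_i$ gives $C_1\sigma_i\sqrt{\iota/N_i}\le\delta/n$. Thus $M_i$ and $M'_i$ are conditionally $2\delta/(n\sqrt\iota)$-isotropic. Define
\[
\tilde z_0=0,\qquad \tilde z_{i+1}=(1-\rho\lambda)\tilde z_i-\rho\sum_{l\le i}M_l,
\]
and define $\tilde v_i$ in the same way from the $z$-blocks of the $M'_l$. In $\tilde z_i$ and $\tilde v_i$, each term has a deterministic coefficient of modulus at most $1/\lambda$. So both are noise sums. Put
\[
a_i=\|z_i-\tilde z_i-z_i^*\|,\qquad b_i=\|v_i-\tilde v_i-v^*_i\|.
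\]

\emph{Step 2: the noise has little effect.} The maps $z\mapsto A_\omega(z,y_i)$ and $z\mapsto\nabla\cL_\omega^{v_i^*}(z,y_i)$, with values in $L^2$, are deterministic and insensitive. Apply Lemma~\ref{lem:sum} to them at $z_i^*$ with the noise sum $\tilde z_i$. Using \eqref{eq:L} and their Lipschitz continuity, we get
\begin{equation}\label{eq:inv1}
\|A_\omega(z_i,y_i)-A_\omega(z_i^*,y_i)\|_{L^2}+\|B_\omega(z_i,v_i^*,y_i)-B_\omega(z_i^*,v_i^*,y_i)\|_{L^2}\le C(a_i+\delta),
\end{equation}
and also
\begin{equation}\label{eq:inv2}
\|A(z_i^*+\tilde z_i,y_i)-A(z_i^*,y_i)\|\le C\delta .
\end{equation}

Because the $y_i$ are fixed, the recursion for $(z_i,P_i)$ does not involve $(v_i,Q_i)$. Condition on all the randomness of that recursion. Then $z_i$ is deterministic and $\tilde v_i$ is still a noise sum. The linear map $v\mapsto\nabla^2\ell(z_i,y_i,\xi)\bar v$, with values in $L^2$, is insensitive because $\|\nabla\nabla_z\ell\|_F^2\le C\iota$. Lemma~\ref{lem:sum} gives
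\begin{equation}\label{eq:inv3}
\|B_\omega(z_i,v_i^*+\tilde v_i,y_i)-B_\omega(z_i,v_i^*,y_i)\|_{L^2}\le C\delta.
\end{equation}

Call stage $i$ \emph{valid} if both arguments of $\Est_i$ have $L^2$ norm at most $C_1\sigma_i$. Outside an event of probability $Cn^2e^{-\iota}$, two things hold. First, \eqref{eq:inv1}--\eqref{eq:inv3} hold for all $i$. Second, at every valid stage, $Y_i$ and $Y'_i$ are within $C\delta/n$ of the means of these arguments. We work outside that event.

\emph{Step 3: induction.} At stage $0$ both arguments have $L^2$ norm at most $C$, by Assumption~\ref{asm:reg} and \eqref{eq:fixed}. Also $a_0,b_0\le C$.

Suppose that stages $0,\dots,i-1$ are valid. The means telescope, so for $l<i$,
\begin{equation}\label{eq:track}
\Big\|P_l-\sum_{t\le l}M_t-A(z_l,y_l)\Big\|+\Big\|Q_l-\sum_{t\le l}M'_t-B(z_l,v_l,y_l)\Big\|\le C\delta .
\end{equation}
Hence, up to errors $C\delta$, the vectors $z_{l+1}-\tilde z_{l+1}$ and $v_{l+1}-\tilde v_{l+1}$ are the images of $z_l-\tilde z_l$ and $v_l-\tilde v_l$ under
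\[
z\mapsto z-\rho\big(\lambda z+A(z+\tilde z_l,y_l)\big),\qquad
v\mapsto v-\rho\big(\lambda v+B_z(z_l,v+\tilde v_l,y_l)\big).
\]
Both maps have Jacobians of the form $I-\rho\nabla^2_{zz}G$, so they contract by the factor $1-\rho\mu$. By \eqref{eq:fixed} and \eqref{eq:inv2}, the first moves $z_l^*$ by at most $C\delta$. By \eqref{eq:fixed}, \eqref{eq:inv1} and \eqref{eq:inv3}, the second moves $v_l^*$ by at most $C(a_l+\delta)$. Since $\delta\le\sigma_l$ and $\|y_{l+1}-y_l\|\le4\sigma_l$,
\[
a_{l+1}\le(1-\rho\mu)a_l+C\sigma_l,\qquad b_{l+1}\le(1-\rho\mu)b_l+Ca_l+C\sigma_l .
\]
We have $\sigma_l\le2^{-l/\kappa}\le2\sigma_l$ and $2^{-1/\kappa}\ge1-\rho\mu/2$. Summing geometric series, first for $a_l$ and then for $b_l$, gives $a_l+b_l\le C\sigma_l$ for all $l\le i$, with $C$ independent of $i$.

By \eqref{eq:inv1} and \eqref{eq:inv3}, for $l\le i$ it follows that
\begin{equation}\label{eq:close}
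\|A_\omega(z_l,y_l)-A_\omega(z_l^*,y_l)\|_{L^2}+\|B_\omega(z_l,v_l,y_l)-B_\omega(z_l^*,v_l^*,y_l)\|_{L^2}\le C\sigma_l .
\end{equation}
The maps $y\mapsto A_\omega(z^*(y),y)$ and $y\mapsto B_\omega(z^*(y),v^*(y),y)$ are $C$-Lipschitz. Using \eqref{eq:close} for $l=i-1$ and $l=i$, both arguments of $\Est_i$ in \eqref{eq:stage} have $L^2$ norm at most $C\sigma_i$. Choose $C_1$ at least as large as this constant and the one for stage $0$. Then all stages are valid.

Let $M$ be the $x$-block of $\sum_lM_l'$. Then \eqref{eq:track}, \eqref{eq:close} and \eqref{eq:fixed}, at $l=n$, give $\|e\|\le C\delta$, because $\sigma_n=\delta$. Finally, on the whole probability space, $e$ equals the $x$-block of $\sum_lY_l'$ minus $\nabla\Psi(y_n)$. Its fourth moment is bounded because $\sum_l\sigma_l\le C$.
\end{proof}

\begin{lemma}[Noise in the outer step]\label{lem:value}
Under Assumption~\ref{asm:outer}, $\E\Psi(x+M)\le\Psi(x)+C\delta^2$ for every deterministic $x$ and every noise sum $M$.
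\end{lemma}

\begin{proof}
Put $z=z^*(x)$, $v=v^*(x)$, $x'=x+M$ and $\cL=F+\ip v{\nabla_zG}$. The gradient of $\cL$ is $C$-Lipschitz. Moreover $\cL(z,x)=\Psi(x)$, $\nabla_z\cL(z,x)=0$ and $\cL(z^*(x'),x')=\Psi(x')$. Therefore
\[
\Psi(x')\le\cL(z,x')+\|\nabla_z\cL(z,x')-\nabla_z\cL(z,x)\|^2+C\|z^*(x')-z\|^2 .
\]
By \eqref{eq:L}, $\cL$ differs from $\E_\omega\cL_\omega^v+\lambda\ip vz$ by $C\delta^2$ in value and by $C\delta$ in gradient. Applying the first claim of Lemma~\ref{lem:gauss} to each term of $M$ gives $\E\cL(z,x')\le\Psi(x)+C\delta^2$. The second term has mean at most $C\delta^2$ by Lemmas~\ref{lem:gauss} and~\ref{lem:sum}. So has the third, because strong convexity gives $\|z^*(x')-z\|\le\|A(z,x')-A(z,x)\|/\mu$.
\end{proof}

\subsection{Auxiliary results for the lower bounds}

In this subsection all constants are absolute, $\delta>0$ is sufficiently small, and $x_0=0$. Fix three smooth functions on $\R$.
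\begin{itemize}
\item $\chi$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
\item $\eta$ is nondecreasing with values in $[0,16]$, with $\eta'=4$ on $[-1,1]$ and $\eta'=0$ outside $[-2,2]$.
\item $S(u)=u$ for $|u|\le10$, $|S'|\le1$, $|S''|\le1/20$, and $S'$ has compact support.
\end{itemize}

\paragraph{A smooth binary counter.}
Let $T=2^H$ be the largest power of two that is at most $1/\delta$. Consider the complete binary tree with leaves $1,\dots,T$ from left to right. For $t<T$, \emph{node $t$} is the lowest common ancestor of leaves $t$ and $t+1$. This numbers all internal nodes. The variable is $y=(y_1,\dots,y_H)$, with $y_j\in\R^{d_0}$. Write $[y_j]=(\delta^2+\|y_j\|^2)^{1/2}$ and $R_j=(3/2)^j$.

Node $t$, of height $j$, carries a unit vector $a_t\in\R^{d_0}$ and the functions
\begin{gather*}
u_t=\ip{a_t}{y_j}-\tfrac12[y_j],\qquad \beta_t=\chi(u_t/R_j-1),\qquad \eta_t=\eta(u_t/\delta),\\
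c_t=\Lambda\delta\int_0^{u_t}\chi(u/\delta)\,\chi(2R_j+1-u)\,du .
\end{gather*}
The constant $\Lambda\ge4$ is chosen later. We set $\eta_T=0$.

For a leaf $t$, let $\psi_t$ be the product, over its ancestors $t'$, of $\beta_{t'}$ if the path to $t$ turns right at $t'$, and of $1-\beta_{t'}$ otherwise. Put $\varphi_t=\chi(4\psi_t-2)$. Since $\sum_t\psi_t=1$, at most one $\varphi_t$ is nonzero at any point.

We also attach a function to each subtree. It is $0$ at a leaf. At node $t$ of height $j$, whose left and right children carry $V^-$ and $V^+$, it is
\[
V_t=c_t+(1-\beta_t)V^-+\beta_t(V^++D_{j-1}),\qquad D_0=0,\quad D_j=2D_{j-1}+3\Lambda\delta R_j .
\]
By induction, $0\le V_t\le D_j\le9\Lambda\delta2^j\le9\Lambda$. Let $V$ be the function at the root, and set
\[
\Phi(y)=\delta\sum_j[y_j]-V(y).
\]

\begin{lemma}[Properties of the counter]\label{lem:counter}
\leavevmode
\begin{enumerate}
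\item[(I)] For $i\le3$, $\|\nabla^i\varphi_t\|\le C$ and $\|\nabla^i\eta_t\|\le C\delta^{-i}$. The quantities $\|\nabla\Phi\|$, $\|\nabla^2\Phi\|$ and $\Phi(0)-\inf\Phi$ are at most $C\Lambda$.
\item[(II)] Let $Z$ be differentiable with $\|\nabla Z\|\le(\Lambda/2-2)\delta$, and suppose $\|\nabla(\Phi-Z)(y)\|<\delta/8$. Then there is a leaf $t$ with $\psi_t=1$ in a neighborhood of $y$. If moreover $\nabla Z(y)=\delta^2\nabla\eta_t(y)$, then $t=T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) For $1\le i\le3$ we have $\|\nabla^iu_t\|\le C[y_j]^{1-i}$, which gives the bound on $\eta_t$. Where $\beta_t$ varies, $[y_j]\ge2u_t\ge2R_j$. Hence $\|\nabla^i\beta_t\|\le C/R_j$. Since $\sum_j1/R_j\le2$, the Leibniz rule bounds the derivatives of $\psi_t$, and so those of $\varphi_t$.

In the recursion for $V_t$, the terms in which neither $\beta_t$ nor $c_t$ is differentiated form a convex combination of derivatives of $V^\pm$. Level $j$ therefore adds at most $C\Lambda(\delta+1/R_j)$ to the bound on the gradient. It adds at most $C\Lambda(\|e_j\|^2+\|e\|^2/R_j)$ to the bound on the second derivative in a direction $e=(e_1,\dots,e_H)$. Sum over $j$ and use $H\delta\le1$. The term $\delta\sum_j[y_j]$ is nonnegative, is at most $1$ at the origin, and has gradient and Hessian of norm at most $1$.

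(II) Walk down from the root. Suppose we reach node $t$, of height $j$, and that the functions $\beta$ of its ancestors are locally constant and select it. Since $V^++D_{j-1}\ge V^-$,
\[
\nabla_{y_j}\Phi=\delta\big(y_j/[y_j]-k\nabla u_t\big),\qquad k\ge0,
\]
and $k\ge\Lambda$ if $u_t\in[\delta,2R_j]$. Also $\ip{\nabla u_t}{a_t}\ge1/2$ everywhere. If $u_t\in[\delta,2R_j]$, the derivative of $\Phi-Z$ along $a_t$ is thus at most $-\delta$, a contradiction. So either $u_t<\delta$ and $\beta_t=0$ near $y$, or $u_t>2R_j$ and $\beta_t=1$ near $y$. The walk continues and ends at a leaf $t$.

Suppose that $t<T$ and $\nabla Z(y)=\delta^2\nabla\eta_t(y)$. The walk turned left at node $t$, so $u_t<\delta$. In the block $y_j$ of that node,
\[
\nabla_{y_j}(\Phi-Z)=\delta\big(y_j/[y_j]-k\nabla u_t\big),\qquad k\ge\eta'(u_t/\delta)\ge0 .
\]
If $|u_t|\le\delta$, then $k\ge4$ and the derivative along $a_t$ is at most $-\delta$. If $u_t<-\delta$, then $\|y_j\|\ge\delta/3$ and $\ip{\nabla u_t}{y_j}=u_t+\delta^2/(2[y_j])<0$. The derivative along $y_j/\|y_j\|$ is then at least $\delta/\sqrt{10}$. Both cases are impossible.
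\end{proof}

\paragraph{The hard instances.}
Leaf $t$ carries a vector $\theta_t\in\R^q$. A sample is a family $(\xi_t)$ of independent $\mathcal N(0,2I_q/q)$ vectors, each replaced by $0$ if its norm exceeds $2$. For $w\in\R^q$, put
\[
\hat w=\frac{w}{\sqrt{1+\|w\|^2}},\qquad o_t(w)=\chi\big(4\ip{\theta_t}{\hat w}-1\big).
\]
The first three derivatives of $w\mapsto\hat w$ are bounded. In all instances $\lambda=1$.

The \emph{inner instance} has inner variable $(z_0,z)\in\R\times\R^q$, outer variable $y$, and
\[
f=\Phi(y)-z_0,\qquad
\ell=-\sum_t\varphi_t(y)\Big[S\big(\ip{b\theta_t+\xi_t/20}{z}\big)+\delta^3S(z_0/\delta)\,o_t(z/b)\,\eta_t(y)\Big].
\]
Its \emph{stochastic} version has $b=\delta$. Its \emph{exact} version has $b=1$, and one draw of $(\xi_t)$ is frozen as part of the instance.

The \emph{outer instance} has outer variable $(w,y)$, $b=2\delta$, $\ell=0$, and
\[
f=\Phi(y)+\delta\sqrt{1+\|w\|^2}-\sum_t\varphi_t(y)\Big[\ip{b\theta_t+\xi_t/20}{\hat w}+\delta^2o_t(w)\,\eta_t(y)\Big].
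\]
Further coordinates can be added to either variable without entering $f$ or $\ell$.

\begin{lemma}[Properties of the instances]\label{lem:inst}
Let $\Lambda$ be a large enough absolute constant, and suppose $1\le\|\theta_t\|\le2$ for all $t$.
\begin{enumerate}
\item[(I)] All three instances satisfy Assumption~\ref{asm:reg} with $\mu=1/2$ and absolute $L,\Delta$.
\item[(II)] In the inner instance, the Hessian of $\ell$ in the inner variable has trace norm at most $C(1+q\delta^3/b^2)$. It is $C(1+q\delta^2/b^2)$-Lipschitz in trace norm as a function of the inner variable. In the outer instance, $\|\nabla^2F\|_*\le C(q\delta+Hd_0)$.
\item[(III)] In all three instances, $\|\nabla\Psi\|<\delta/8$ implies $\varphi_T(y)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(I) The $i$-th derivatives of $S(z_0/\delta)$, $o_t(z/b)$ and $\eta_t$ are at most $C\delta^{-i}$. By Lemma~\ref{lem:counter}, $\ell$ has bounded derivatives of orders $1,2,3$, and $f$ has bounded derivatives of orders $1,2$. The Hessian of $\ell$ in the inner variable has norm at most $2.1^2/20+C\delta\le1/2$, which gives strong convexity. The inner solution is bounded because $\nabla\ell$ is. The bound on the initial gap follows from that for $\Phi$.

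(II) Fix $y$. The Hessian of the first term of $\ell$ is a bounded Lipschitz multiple of a fixed matrix of rank one. For the second term, the $q\times q$ block in $z$ has operator norm at most $C\delta^3/b^2$ and Lipschitz constant at most $C\delta^2/b^2$. The remaining row and column form a matrix of rank at most $2$. In the outer instance, the $ww$-block of $\nabla^2F$ has norm at most $C\delta$, because $\E\xi_t=0$. The rest of $\nabla^2F$ has rank at most $2Hd_0$.

(III) Consider first the inner instance. Here $\Psi=\Phi-Z$ with $Z=z_0^*$. The optimality condition in $z_0$ gives $|z_0^*|\le16\delta^2$. Hence $S'(z_0^*/\delta)=1$ and
\[
Z(y)=\delta^2\sum_t\varphi_t(y)\,o_t(z^*(y)/b)\,\eta_t(y).
\]
As $z^*$ is $C$-Lipschitz and $b\ge\delta$, we get $\|\nabla Z\|\le C\delta$. This constant does not depend on $\Lambda$, since $\ell$ does not. For large $\Lambda$, Lemma~\ref{lem:counter} thus gives a leaf $t$ with $\varphi_t=1$ near $y$.

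Let $w=\theta_t$ in the stochastic version and $w=\theta_t+\xi_t/20$ in the exact version. In both cases $\|w-\theta_t\|\le1/10$, so $\ip{\theta_t}{\hat w}>1/2$ and $o_t=1$ near $w$. At $(z_0,z)=(\delta^2\eta_t,bw)$ all arguments of $S$ lie in $(-10,10)$, and the gradient of $G$ in the inner variable vanishes. This point is therefore the inner solution. So $Z=\delta^2\eta_t$ near $y$, and Lemma~\ref{lem:counter} gives $t=T$.

In the outer instance, fix $w$ and let $Z(y)$ be the mean of the sum in $f$. Again $\|\nabla Z\|\le C\delta$, so $\varphi_t=1$ near $y$ for some $t$. Put $\alpha=\ip{\theta_t}{\hat w}$ and $\varrho=\sqrt{1+\|w\|^2}$. Then
\[
\nabla_w\Psi=\delta\Gamma,\qquad \Gamma=\hat w-k(\theta_t-\alpha\hat w),\qquad k\ge2/\varrho .
\]
Suppose $\alpha\le1/2$. If $k\ge1$, then $\ip\Gamma{\theta_t}=\alpha-k(\|\theta_t\|^2-\alpha^2)\le-1/4$; treat $\alpha\le-1/2$ and $|\alpha|\le1/2$ separately. If $k<1$, then $\varrho>2$ and $\ip\Gamma{\hat w}=\|\hat w\|^2-k\alpha/\varrho^2\ge5/8$. Either way $\|\Gamma\|\ge1/8$, which is excluded. So $\alpha>1/2$ and $o_t(w)=1$. Then $\nabla Z(y)=\delta^2\nabla\eta_t(y)$, and $t=T$.
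\end{proof}

\begin{lemma}[Cost of reaching the last leaf]\label{lem:info}
Let $q\ge C\log(1/\delta)$ and $d_0=\lceil C\log(q/\delta)\rceil$, with $C$ large enough. Draw each $a_t$ uniformly from the unit sphere and each $\theta_t$ from $\mathcal N(0,2I_q/q)$, all independently. Put $n_0=q/(10^7b^2)$. On each of the three instances, an algorithm that makes $N\le n_0T/2$ evaluations outputs a point with $\varphi_T(y)>0$ with probability at most $1/5$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the algorithm, and regard its output as one more query, which is not answered. We may use untruncated Gaussian vectors $\xi_t$, since this changes the run with probability at most $(N+1)Te^{-cq}$. As $N\le q\delta^{-3}$, this probability is at most $1/100$ for large $C$. The same holds for $T(N+1)e^{-d_0/8}$ and $(N+1)e^{-q/256}$, which appear below.

In the inner instance put $w=z/b$, with $w=0$ for the output. A query \emph{opens node $t$} if $u_t>0$. It \emph{visits leaf $t$} if $\varphi_t>0$. It \emph{opens leaf $t$} if it visits that leaf and $\ip{\theta_t}{\hat w}>1/4$. A query visits at most one leaf.

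\emph{Step 1: all earlier leaves must be opened.} Fix $t<T$. Replace $\beta_t$, $c_t$ and $\eta_t$ by zero. The modified oracle does not involve $a_t$. It agrees with the true oracle on queries that open neither node $t$ nor leaf $t$. So the first query of the true run that opens one of them is also a query of the modified run.

A query independent of $a_t$ opens node $t$ only if $\ip{a_t}{y_j}>\|y_j\|/2$, which has probability at most $e^{-d_0/8}$. Outside an event of probability $T(N+1)e^{-d_0/8}$, each node $t$ is thus opened only after leaf $t$. A query that visits leaf $t+1$ has $\beta_t>0$, so it opens node $t$. By backward induction, an output that visits leaf $T$ requires leaves $1,\dots,T-1$ to have been opened.

\emph{Step 2: a leaf is rarely cheap.} Call leaf $t$ \emph{cheap} if it is opened by a query that is preceded by at most $n_0$ visits to it. Condition on all node vectors, and on the vectors and noise of all other leaves. Replace $o_t$ by zero. The modified run makes the same queries as the true one, up to and including the first that opens leaf $t$.

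In the modified run, an answer depends on $(\theta_t,\xi_t)$ only at a visit to leaf $t$. It then does so only through one number $\ip{b\theta_t+\xi_t/20}{e}$, where $e$ is determined by the query. Reveal these numbers, and orthonormalize the successive vectors $e$ that are used with the same sample. Each visit then gives either nothing new, or $b\ip{\theta_t}{e}$ for a unit vector $e$ plus fresh Gaussian noise of variance $1/(200q)$. This also covers the exact instance, where there is a single sample.

The posterior of $\theta_t$ is therefore Gaussian, with covariance $\Sigma\preceq2I_q/q$. Its mean is a martingale that starts at zero and moves only at visits. The conditional second moment of each increment is at most
\[
\frac{b^2\|\Sigma e\|^2}{1/(200q)}\le\frac{800b^2}{q}.
\]
By Doob's inequality, the norm of the mean exceeds $1/8$ during the first $n_0$ visits with probability at most $64\cdot800\,n_0b^2/q<1/100$. For each query, the centered posterior has inner product above $1/8$ with $\hat w$ with probability at most $e^{-q/256}$. Hence leaf $t$ is cheap with probability at most $1/50$.

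\emph{Step 3: counting.} At most $N/n_0\le T/2$ leaves receive more than $n_0$ visits among the $N$ evaluations. If $T-1$ leaves are opened, at least $T/4$ of them are thus cheap. By Markov's inequality this has probability at most $4/50$. Adding the two exceptional events gives the claim.
\end{proof}

\section{Proofs of Main Results}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Take $C_1$ from Proposition~\ref{prop:chain}, and $\iota=m_\delta+C_3dn^2$ with $C_3$ a large constant. Since $\iota\ge d$, the identity map of $\R^d$ is insensitive. By Proposition~\ref{prop:chain} and Lemma~\ref{lem:sum}, there is a constant $C_0$, independent of $C_2$ and $C_3$, such that
\begin{equation}\label{eq:fixedchain}
\PP\big(\|Q_{n,x}-\nabla\Psi(y_n)\|>C_0\delta\big)\le Cn^2e^{-\iota}
\end{equation}
for every deterministic sequence with $\|y_i-y_{i-1}\|\le4\sigma_i$.

We now account for the dependence of the iterates on the noise. Draw in advance the samples and directions of every stage at every iteration. At iteration $k$, stage $i$ was last computed at time $k_i=\pi_i\lfloor k/\pi_i\rfloor$. Since $\pi_i$ divides $\pi_{i-1}$, it was computed from the version of stage $i-1$ that is still stored. Thus $D_k$ is the result of \eqref{eq:stage} at the points $y_i=x_{k_i}$, with a set of draws that depends only on $k$. Note that $y_n=x_k$.

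Rounding moves a point by at most $\delta/4$, so each step has length at most $2\delta$. It follows that $\|y_i-y_{i-1}\|\le2\delta\pi_{i-1}\le4\sigma_i$. All iterates are lattice points within distance $2\delta K$ of $x_0$. A comparison of volumes shows that there are at most $(CK)^d$ such points. Apply \eqref{eq:fixedchain} to every $k<K$ and every admissible sequence of these points. For $C_3$ large, the total failure probability is at most
\[
K\,(CK)^{d(n+1)}\,Cn^2e^{-\iota}\le\delta^2 .
\]
Outside this event, $\|D_k-\nabla\Psi(x_k)\|\le C_0\delta$ at every iteration. If the algorithm does not stop at iteration $k$, then
\[
\Psi(x_{k+1})-\Psi(x_k)\le-\tfrac34\delta\|D_k\|+2C_0\delta^2+2L_\Psi\delta^2\le-\delta^2,
\]
provided $C_2$ is large enough. As $K>\Delta/\delta^2$, the algorithm stops, at a point where $\|\nabla\Psi\|\le(C_0+C_2)\delta$. Since $\nabla\Psi$ is bounded, $\E\|\nabla\Psi(\hat x)\|^2\le C\delta^2$. Choose the smallest $J\ge1$ that makes this at most $\eps$. Then $\delta\asymp\sqrt\eps$, $m_\delta\le Cm$ and $n\le C\log(1/\eps)$.

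Stage $i$ is computed at most $2K/\pi_i$ times. The number of rounds is therefore at most $\sum_i2K/\pi_i\le CK$. The number of evaluations is at most
\[
C\sum_i\frac{K}{\pi_i}\,\pi_i^2n^2\iota\le C\delta^{-3}n^2\iota\le C(d+m)\eps^{-3/2}\log^4(1/\eps). \qquad\square
\]

\subsection*{Proof of Theorem~\ref{thm:free}}

Take $\iota=m_\delta+C_3n$, with $C_3$ so large that the failure probability in Proposition~\ref{prop:chain} is at most $\delta^4$. Iteration $k$ uses fresh draws, so the proposition applies conditionally on $x_k$. It gives $Q_{n,x}=\nabla\Psi(x_k)+e+M$. By Cauchy--Schwarz on the failure event, $\E\|e\|^2\le C\delta^2$.

Put $\gamma=1/L_\Psi$, $x'=x_k-\gamma\nabla\Psi(x_k)$ and $x''=x'-\gamma M$, so that $x_{k+1}=x''-\gamma e$. Smoothness and Lemma~\ref{lem:value} give
\begin{gather*}
\Psi(x')\le\Psi(x_k)-\tfrac\gamma2\|\nabla\Psi(x_k)\|^2,\qquad
\E[\Psi(x'')\mid x_k]\le\Psi(x')+C\delta^2,\\
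\Psi(x_{k+1})\le\Psi(x'')+\tfrac\gamma4\|\nabla\Psi(x_{k+1})\|^2+\tfrac{3\gamma}2\|e\|^2 .
\end{gather*}
Take expectations, sum over $k$, and use $\|\nabla\Psi(x_K)\|\le C$. We obtain
\[
\frac\gamma4\sum_{k<K}\E\|\nabla\Psi(x_k)\|^2\le\Delta+C+CK\delta^2 .
\]
Hence $\E\|\nabla\Psi(\hat x)\|^2\le C\delta^2\le\eps$ for a suitable $\delta\asymp\sqrt\eps$. There are $K(n+1)$ rounds. The number of evaluations is at most $CK\sum_iN_i\le C\delta^{-4}n^2\iota\le Cm\eps^{-2}\log^3(1/\eps)$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}}

Let $\delta=16\sqrt\eps$. By Markov's inequality, an $\eps$-solution has $\|\nabla\Psi\|<\delta/8$ with probability at least $3/4$. In the setting of Lemma~\ref{lem:info}, all norms $\|\theta_t\|$ lie in $[1,2]$ with probability at least $1-2Te^{-cq}\ge0.99$. Suppose the instances with this property belong to the class under consideration. By Lemma~\ref{lem:inst}(III), a correct algorithm then outputs a point with $\varphi_T=1$ with probability above $0.7$. By Lemma~\ref{lem:info}, its budget exceeds
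\begin{equation}\label{eq:budget}
n_0T/2\ge c\,q/(b^2\delta).
\end{equation}
It remains to choose the instance and $q$. Note that $Hd_0\le C\log^2(q/\eps)$. In each case below, the hypotheses give $q\ge C\log(1/\delta)$ and $Hd_0\le d/2$, so the instance fits in the given dimensions.

(I) If $m\le d$, take the outer instance with $q=\lfloor d/2\rfloor$. It satisfies Assumption~\ref{asm:inner} trivially, and \eqref{eq:budget} is at least $cd\delta^{-3}$. If $m>d$, take the stochastic inner instance with $q=\lceil m/2\rceil\le p-1$. Its two trace bounds in Lemma~\ref{lem:inst}(II) are $C(1+m\delta)\le Cr$ and $C(1+m)\le Cs$, and $\nabla^2_{zz}f=0$. Now \eqref{eq:budget} is at least $cm\delta^{-3}$.

(II) Take the exact inner instance with $q=\lceil m/\delta^2\rceil\le p-1$. Since $b=1$, its trace bounds are again $C(1+m\delta)$ and $C(1+m)$. The bound \eqref{eq:budget} is at least $cm\delta^{-3}$.

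(III) If $r\ge C\log^2(1/\eps)$, the instance of (II) has $Hd_0\le r$. Its $xz$- and $xx$-blocks have at most $Hd_0$ nonzero rows, so it satisfies Assumption~\ref{asm:outer}. For the last claim, take the outer instance with $q=\lfloor r/(2\sqrt\eps)\rfloor\le d/2$. Again $Hd_0\le r$, so Lemma~\ref{lem:inst}(II) gives $\|\nabla^2F\|_*\le Cr$. All other blocks in Assumptions~\ref{asm:inner} and~\ref{asm:outer} vanish. The bound \eqref{eq:budget} is at least $cq\delta^{-3}\ge c\,r\eps^{-2}$. \hfill$\square$

\end{document}
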